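# Linear Readout of Object Manifolds from Finitely Many Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold capacity refers to continuous objects, but a perceptron is trained on points. How much capacity survives when a $D$-dimensional ball is replaced by $M$ points? We answer this to leading order for large $D$, in the Gaussian model of Chung, Lee and Sompolinsky. If the points must enclose the ball and $M\gg D$, the best choice has the capacity of a ball with an explicitly larger radius. At fixed radius, full capacity is retained exactly when $M/D\to\infty$. At radius of order $D^{-1/2}$, no polynomial $M$ suffices. If instead the learner receives the center and random boundary points of each ball of fixed radius, about $D$ points are necessary and sufficient for full capacity, while the maximum margin rule needs at least exponentially many. The main tool is a monotonicity formula for the number of support vectors of a polytope.

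---

Chung, Lee and Sompolinsky [1] computed how many randomly oriented segments and balls a perceptron can classify. They left open what can be achieved from finitely many points of each object. Later work extended the capacity formula to general shapes and related it to the Gaussian mean width [2], applied it to point clouds in deep networks [3], and selected training points adaptively [4]. Rajput *et al.* [5] showed that random data augmentation can need exponentially many points to guarantee a margin.

Convex geometry gives partial information. A polytope with $M$ vertices that contains the unit ball has a vertex of length at least a constant times $\sqrt{D/\ln(M/D)}$ [6]; see [7] for the constant. One long vertex, however, costs little capacity. For simplices the least mean width is known [8]. We know of no sharp result for the mean width or the capacity when $M$ is a power of $D$.

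Here we determine both to leading order whenever $M\gg D\gg1$. The lower bound holds for every arrangement of the points. It comes from a dimension-free inequality that is asymptotically tight for $L_1$ balls. For randomly sampled balls of fixed radius and large dimension, we also find the capacities of the best learning rule and of the maximum margin rule.

***Segments and polytopes:*** Let $K\subset\mathbb R^D$ be compact and convex, with $0\in K\ne\{0\}$. Consider $P$ manifolds $\{\mathbf x^\mu+R\sum_i s_i\mathbf u_i^\mu:s\in K\}$ in $\mathbb R^N$. The components of $\mathbf x^\mu,\mathbf u^\mu_i$ are independent standard Gaussians, and the labels $y^\mu$ are independent random signs. A unit weight vector $\mathbf w$ induces fields $h_0=y\,\mathbf w\cdot\mathbf x$ and $h_i=-y\,\mathbf w\cdot\mathbf u_i$. It classifies a manifold with margin $\kappa\ge0$ when these lie in
$$C=\{(h_0,h):h_0\ge\kappa+Rf_K(h)\},\qquad f_K(h)=\max_{s\in K}s\cdot h .$$
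As $N\to\infty$ with $K$ fixed, the critical value of the load $\alpha=P/N$ is [1,2]
$$\alpha_K^{-1}(\kappa,R)=\big\langle \operatorname{dist}((t_0,t),C)^2\big\rangle .\tag{1}$$
Brackets average over standard Gaussian $t_0\in\mathbb R$ and $t\in\mathbb R^D$. The mean width is $W(K)=\langle f_K(t)\rangle$. Limits in $D$ and $M$ are always taken after $N\to\infty$, and $\sim$ means that a ratio tends to one.

Equation (1) is rigorous by Gordon's min–max inequality [9], which we use in the following form. If $G$ is a standard Gaussian matrix with $N$ columns, $\mathcal C$ is a nonempty closed convex set, and $g$ and $g'\in\mathbb R^N$ are independent standard Gaussian vectors, then
$$\Pr(G\mathbf w\in \mathcal C\text{ for some }|\mathbf w|=1)\le2\Pr(\operatorname{dist}(g,\mathcal C)\le|g'|),$$
$$\Pr(G\mathbf w\notin \mathcal C\text{ for all }|\mathbf w|\le1)\le2\Pr(\operatorname{dist}(g,\mathcal C)\ge|g'|).$$
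These are Gordon's comparisons for $\min_{\mathbf w}\max_v[v\cdot G\mathbf w-f_{\mathcal C}(v)]$ and $\min_v\max_{\mathbf w}[f_{\mathcal C}(v)-v\cdot G\mathbf w]$ over unit vectors.

Give the objects i.i.d. closed convex target sets $C^\mu$, independent of $G$. Call $c=\langle\operatorname{dist}((t_0,t),C^\mu)^2\rangle$, averaged also over $C^\mu$, their *cost*. With probability tending to one:

* **(A)** If $\alpha c<1$, some $|\mathbf w|\le1$ meets all targets.
* **(B)** If $\alpha c>1$, no unit $\mathbf w$ does.
* **(C)** If the target is nonrandom, $\alpha c\ge1+\epsilon$ with $0<\epsilon\le1$, and $\alpha$ is small enough in terms of $\epsilon$, no unit $\mathbf w$ meets a fraction $1-\epsilon/3$ of the targets.

For (C), Gaussian concentration gives probability $e^{-\Omega_\epsilon(N)}$ for each subset of that size, and there are at most $2^{\alpha N}$ subsets.

For the unit ball $B$, write $\alpha_D=\alpha_B$. For points, $\alpha_0^{-1}(x)=\langle(x-t_0)_+^2\rangle$, which lies between $(1+x^2)/2$ and $1+x^2$ for $x\ge0$. Since $|t|=\sqrt D+O(1)$ in mean square, Eq. (1) gives the large $D$ laws of [1] at fixed $\kappa$:
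$$\alpha_D(\kappa,R)\sim\begin{cases}\alpha_0(\kappa+R\sqrt D),&R\to0,\\ (1+R^{-2})/D,&R\text{ bounded below.}\end{cases}\tag{2}$$

A segment can be replaced by two training points at no loss. In higher dimensions, take views $s_1,\dots,s_M$ with convex hull $K$. If $K\supset B$, every weight vector that fits the $PM$ views also fits the balls, however it was found. The views must then exaggerate the variability of the object, and this can cost capacity.

***Support vector theory:*** Let $K=\operatorname{conv}(s_1,\dots,s_M)$ and $\sigma=\max_j|s_j|$. Put $Q=\{h:f_K(h)\le1\}$. For $x\in\mathbb R^D$, let $\pi(x)$ be the nearest point of $Q$. Among the indices with $s_j\cdot\pi(x)=1$, choose by a fixed rule a maximal set $S(x)$ whose vectors are linearly independent. For $u>0$ define
$$E(u)=\langle\operatorname{dist}(t,uQ)^2\rangle,\qquad n(u)=\langle|S(t/u)|\rangle\in(0,M].$$
Thus $n(u)$ is the mean number of independent support vectors of an object whose center field is held at $\kappa+Ru$. Finally, let
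$$\Lambda(k)=1+\sqrt{1+\ln(M/k)},\qquad 0<k\le M .$$

**Lemma 1.** *The ratio $\Lambda(n(u))/u$ is nonincreasing in $u$ and is at least $1/(\sqrt2\sigma)$. Moreover,*
$$E(u)\le n(u),\qquad E(u)=u^2\int_u^\infty\frac{2n(v)}{v^3}\,dv.\tag{3}$$

*Proof.* Let $\phi(x)=\frac12\operatorname{dist}(x,Q)^2$. Its gradient $x-\pi(x)$ is Lipschitz. Almost everywhere, $\pi$ is locally the projection onto the affine hull of a face, as in [10]. The Hessian of $\phi$ is therefore the orthogonal projector $\Pi_S$ onto the span of $\{s_j:j\in S(x)\}$.

Let $\gamma_\tau$ be the centered Gaussian density of covariance $\tau I$, with $\tau=u^{-2}$. Then $\int\phi\,\gamma_\tau=\tau E/2$ and $\int\Delta\phi\,\gamma_\tau=n$. The heat equation $\partial_\tau\gamma_\tau=\frac12\Delta\gamma_\tau$ gives $\partial_\tau(\tau E)=n$, that is,
$$uE'(u)=2\,[E(u)-n(u)].\tag{4}$$
Since $E$ is bounded and nonincreasing, Eq. (3) follows.

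The key step is to differentiate once more and exchange the derivatives:
$$2\,\partial_\tau n=\int\Delta\phi\,\Delta\gamma_\tau=\int\phi\,\Delta^2\gamma_\tau=\sum_{i,j}\int\partial_i\partial_j\phi\;\partial_i\partial_j\gamma_\tau .$$
Inserting $\partial_i\partial_j\gamma_\tau=(x_ix_j/\tau^2-\delta_{ij}/\tau)\gamma_\tau$, we obtain
$$-u\,n'(u)=\langle|\Pi_St|^2\rangle-n(u),\qquad S=S(t/u).\tag{5}$$
Only the component of $t$ along the support vectors remains, and the dimension has disappeared.

Write $\langle|\Pi_St|^2\rangle=qn$ and $\ell=1+\ln(M/n)$. For a fixed independent set $J$ and $0<\lambda<1$, we have $\langle e^{\lambda|\Pi_Jt|^2/2}\rangle=(1-\lambda)^{-|J|/2}$. With $z=(n/M)\sqrt{1-\lambda}$, summing over the possible values of $S$ gives
$$\big\langle z^{|S|}e^{\lambda|\Pi_St|^2/2}\big\rangle\le\sum_J(n/M)^{|J|}\le e^n .$$
Jensen's inequality yields $\lambda q+\ln(1-\lambda)\le2\ell$.

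If $q>1$, take $\lambda=1-1/q$ to get $q-1-\ln q\le2\ell$. The left side increases with $q$, and $\ln(1+2\sqrt\ell+2\ell)\le2\sqrt\ell$. Hence $q-1\le2\ell+2\sqrt\ell$, which also holds if $q\le1$. By Eq. (5), $u\ell'=q-1$. Therefore $u(\sqrt\ell)'\le1+\sqrt\ell$, which is the claimed monotonicity.

Finally, $n(u)\le M\Pr(t\notin uQ)\le M^2e^{-u^2/2\sigma^2}$. So the limit of the ratio as $u\to\infty$ is at least $1/(\sqrt2\sigma)$. ∎

A related bound, of order $\ln M$ for the growth rate of the Gaussian measure of $uQ$, was obtained in [11] following Nazarov. Lemma 1 remains informative when that measure is exponentially small.

We next connect $E$ to capacity by a standard variational estimate; compare [12]. Extend $E$ continuously to $u=0$ and put
$$A(R)=\min_{u\ge0}\,[R^2u^2+E(u)].$$

**Lemma 2.** *For all $u>0$,*
$$\alpha_K^{-1}(\kappa,R)\le\alpha_0^{-1}(\kappa+Ru)+E(u),\qquad \Pr(t\in uQ)\,E(u)\le1.\tag{6}$$
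*Also, $|\alpha_K^{-1/2}(\kappa,R)-A(R)^{1/2}|\le13+\kappa$.*

*Proof.* For the first bound, move $t$ into $uQ$ and raise $t_0$ to $\kappa+Ru$ if necessary. For the second, recall that a 1-Lipschitz function of a standard Gaussian vector has variance at most one. By Cauchy–Schwarz, $\operatorname{dist}(t,uQ)$ has variance at least $\Pr(t\in uQ)E(u)$.

The margin translates $C$ by $\kappa$, so for the last claim we may take $\kappa=0$. The first bound gives $\alpha_K^{-1}\le1+A$. Conversely, let $(h_0^*,h^*)$ be the projection of $(t_0,t)$ onto $C$, and set $Ru=\langle h_0^*\rangle+3$. The four functions $t_0$, $h_0^*$, $\operatorname{dist}(t,uQ)$ and $\operatorname{dist}((t_0,t),C)$ are 1-Lipschitz. By Chebyshev's inequality, there is a point where all are within 3 of their means. There $h^*\in uQ$, so
$$\alpha_K^{-1/2}+3\ge\big[(Ru-9)_+^2+(\sqrt{E(u)}-4)_+^2\big]^{1/2}\ge\sqrt A-10 .\qquad∎$$

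***$D$-dimensional balls:*** Let $\mathcal K_M$ be the family of polytopes in $\mathbb R^D$ that contain $B$ and have at most $M$ vertices. Define
$$\delta=\min(D,\,1+R^2D),\qquad L=\frac{\ln(M/\delta)}{\ln(M/D)}\ge1 .$$

**Theorem 1.** *Fix $\kappa\ge0$, and let $D\to\infty$ and $M/D\to\infty$. For every choice of radii $R=R(D)>0$,*
$$\sup_{K\in\mathcal K_M}\alpha_K(\kappa,R)\sim\alpha_D\big(\kappa,R\sqrt L\big).\tag{7}$$
*In the same limit,*
$$\inf_{K\in\mathcal K_M}W(K)^2\sim D\,\frac{\ln M}{\ln(M/D)} .\tag{8}$$
*If instead $R$ is fixed and $D<M=O(D)$, the supremum in Eq. (7) is eventually at most $(1-c)\,\alpha_D(\kappa,R)$ for some $c>0$.*

*Proof.* For Eq. (7), passing to subsequences leaves two cases. Either $R$ is bounded below and $L\to1$, or $R\to0$. In the second case $L\le1+\ln R^{-2}$ eventually, so $R^2L\to0$ and the right side of Eq. (7) is asymptotic to $\alpha_0(\kappa+R\sqrt{DL})$.

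*No polytope does better.* In the first case this follows from $K\supset B$. Suppose $R\to0$. Fix a small $\epsilon>0$ and put
$$u_0=(1-\epsilon)\sqrt D,\qquad u_1=(1-\epsilon)^3\sqrt{DL}.$$
We claim that, uniformly over $\mathcal K_M$,
$$E(u_1)/(\delta L)\to\infty.\tag{9}$$
Since $Q\subset B$, we have $n(u_0)\ge E(u_0)\ge\epsilon^2D/2$ for large $D$. If $u_1<u_0$, then $L$ is bounded, and Eq. (9) follows from $\delta=o(D)$. Otherwise, for $u_1\le u\le u_1/(1-\epsilon)$, Lemma 1 gives
$$\ln\frac M{n(u)}\le\frac{u^2}{u_0^2}\Lambda(n(u_0))^2\le(1-\epsilon)^2L\,(1+o(1))\ln\frac MD\le(1-\epsilon)\ln\frac M\delta .$$
By Eq. (3), $E(u_1)\ge\epsilon\delta(M/\delta)^\epsilon$. This proves Eq. (9), because $L\le\ln(M/\delta)$ and $M/\delta\to\infty$.

Every point of $C$ has $h_0\ge\kappa+Ru_1$ or $h\in u_1Q$. Hence
$$\alpha_K^{-1}\ge\langle\min(X,Y)\rangle,\qquad X=(\kappa+Ru_1-t_0)_+^2,\quad Y=\operatorname{dist}(t,u_1Q)^2.$$
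Here $\langle X\rangle=O(\delta L)$ and $\langle X^2\rangle=O(\langle X\rangle^2)$. Since $\sqrt Y$ has variance at most one, Eq. (9) implies $\Pr(X>Y)\to0$. Cauchy–Schwarz now gives $\alpha_K^{-1}\ge(1-o(1))\,\alpha_0^{-1}(\kappa+Ru_1)$. Let $\epsilon\to0$.

For the lower bound in Eq. (8), take $R=1/D$, so that $L\sim\ln M/\ln(M/D)$. Equations (6) and (9) give $\Pr(f_K(t)\le u_1)\to0$. Thus $W(K)\ge(1-o(1))u_1$.

*Construction.* We use Gaussian vertices, following Gluskin [6]. We may assume $\ln M\le\sqrt D$, since $L$ and $\ln M/\ln(M/D)$ already tend to one at that size.

The net theorem [13] states that $O((D/p)\ln(2/p))$ independent samples from a distribution on $\mathbb R^D$ meet every halfspace of measure at least $p$, with probability at least $1/2$. Take $M$ standard Gaussian points and $\rho=\sqrt{2(1-\epsilon)\ln(M/D)}$. A halfspace at distance $\rho$ from the origin eventually has measure at least $(D/M)^{1-\epsilon/2}$. So with probability at least $1/2$ the convex hull contains $\rho B$. With probability tending to one, all points have norm at most $(1+o(1))\sqrt D$. Dividing by $\rho$ and letting $\epsilon\to0$ slowly, we obtain $K\in\mathcal K_M$ with
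$$2\sigma^2\le(1+o(1))\,D/\ln(M/D).$$
The bound $W\le\sigma\sqrt{2\ln M}$ completes Eq. (8).

Put $k=\delta/\ln(M/\delta)=o(\delta)$ and $u_2=\sqrt2\sigma\Lambda(k)\le(1+o(1))\sqrt{DL}$. Lemma 1 gives $E(u_2)\le n(u_2)\le k$. If $R\to0$, Eq. (6) completes Eq. (7). If $R$ is bounded below, let $\lambda=1/(1+R^2)$. Take $h$ to be $\lambda$ times the projection of $t$ onto $u_2Q$, and $h_0=\kappa+R\lambda u_2$. These fields lie in $C$, so
$$\alpha_K^{-1}\le[R^2\lambda^2+(1-\lambda)^2+o(1)]D=[R^2/(1+R^2)+o(1)]D .$$

*Linearly many vertices.* Suppose that $R$ is fixed, $M=O(D)$, and $\alpha_K\sim\alpha_D$ along a subsequence. Let $u$ attain $A(R)$. By Lemma 2,
$$R^2u^2+\langle(|t|-u)_+^2\rangle\le R^2u^2+E(u)=[R^2/(1+R^2)+o(1)]D .$$
This forces $u\sim\lambda\sqrt D$ and $E(u)-\langle(|t|-u)_+^2\rangle=o(D)$. Since $uQ\subset uB$, that difference bounds the mean squared distance between the projections of $t$ onto $uQ$ and onto $uB$. The latter projection is $\lambda t+o(\sqrt D)$ in mean square. Hence $E(2\sqrt D)\le E(u/\lambda)=o(D)$.

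On the other hand, $n(\sqrt D/2)\ge D/5$. Since $M=O(D)$, Lemma 1 gives $n=\Omega(D)$ throughout $[2\sqrt D,3\sqrt D]$. Then Eq. (3) gives $E(2\sqrt D)=\Omega(D)$, a contradiction. ∎

The two regimes of Eq. (2) behave differently. At fixed $R$, any superlinear number of views recovers the full capacity. With $R\sqrt D$ fixed and $M=D^{1+\gamma}$, $\gamma>0$, the best capacity tends to
$$\alpha_0\Big(\kappa+R\sqrt D\,\sqrt{1+1/\gamma}\Big).$$
Thus the best $D^2$ views inflate the extra margin $R\sqrt D$ of [1] by exactly $\sqrt2$, and no polynomial number removes the inflation.

***Sampled balls:*** Now let the views lie on the object. Fix $R>0$ and let $\alpha=a/D$. For each ball, the learner receives the label, the center, and $M$ views with independent coordinates $s_j$ uniform on the unit sphere. It outputs a weight vector. A rule *succeeds* if the expected fraction of balls classified entirely correctly, at zero margin, tends to one as $N\to\infty$ and then $D\to\infty$. Full capacity corresponds to $a=1+R^{-2}$.

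**Theorem 2.** *(i) If $\min(M/D,1)\to b$, some rule succeeds for $a<a_{\rm opt}$ and none succeeds for $a>a_{\rm opt}$, where*
$$a_{\rm opt}=\frac{1+R^{-2}}{1+(1-b)R^2}.$$
*(ii) If $D^{-1}\ln M\to\beta\in[0,\infty]$, the maximum margin rule succeeds for $a<a_{\rm mm}$ and does not for $a>a_{\rm mm}$, where*
$$a_{\rm mm}=(1+R^{-2})\cos^2(\arctan R-\arctan rR),\qquad r=\sqrt{1-e^{-2\beta}}.$$

*Proof of (i).* Split each $h$ into its part $h'$ in the span of that object's $s_j$ and the remainder $h''$. Given the data and the $s_j$, the remainder is Gaussian with covariance $|\mathbf w|^2I$. Hence $|h''|^2=|\mathbf w|^2(1-b+o(1))D$ for all but a vanishing fraction of objects.

For every $\epsilon>0$, a successful unit vector therefore puts almost all observed fields in the convex set
$$h_0\ge R\sqrt{|h'|^2+(1-b-\epsilon)_+D}.$$
As $D\to\infty$ and then $\epsilon\to0$, its cost divided by $D$ tends to
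$$\min_\lambda\,[R^2(b\lambda^2+1-b)+b(1-\lambda)^2]=1/a_{\rm opt}.$$
By (C), success is impossible for $a>a_{\rm opt}$.

For $a<a_{\rm opt}$, take $\lambda=1/(1+R^2)$. Choose $\xi>R\sqrt{b\lambda^2+1-b}$ with $\xi^2+b(1-\lambda)^2<1/a$. By (A), some $|\mathbf w|\le1$ has $h_0\ge\xi\sqrt D$ and $|h'|\le\lambda\sqrt{bD}$ on every object.

The learner can impose these constraints up to a factor $1+o(1)$. Indeed, each object's axes divided by $\sqrt N$ are asymptotically orthonormal, uniformly over objects. So $|h'|$ is $(1+o(1))\sqrt N$ times the length of the projection of $\mathbf w$ onto the span of that object's centered views. Any solution chosen from the data has $h_0>R|h|$ on almost all objects.

*Proof of (ii).* By (i) we may assume $a\le1+R^{-2}$, and we take $a\ne a_{\rm mm}$. Let $K=\operatorname{conv}(0,s_1,\dots,s_M)$ for one object. For $0<v<1$, a spherical cap cut off at distance $v$ from the origin has measure $(1-v^2)^{D/2+o(D)}$. Apply the net theorem to disjoint batches of samples when $v<r$, and a union bound when $v>r$. With probability tending to one,
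$$K\supset(r-o(1))_+B,\qquad f_K(t)=(r+o(1))|t|.\tag{10}$$

Represent fields by $(\xi,\zeta)=(h_0,|h|)/\sqrt D$, so that Gaussian fields concentrate at $(0,1)$. On the set
$$\mathcal D=\{\zeta\ge0,\ \xi^2+(1-\zeta)^2\le1/a\},$$
the function $\xi-rR\zeta$ has a unique maximizer $(\xi^*,\zeta^*)$. The maximum $m$ is positive, because $\mathcal D$ contains $(R,1)/(1+R^2)$, and contains it in its interior if $r=1$.

Fix a small $\epsilon>0$. By Eq. (10) and (B), the maximum training margin is at most $(m+\epsilon)\sqrt D$. By (A), some $|\mathbf w'|\le1$ satisfies, on every object,
$$h_0-Rf_K(h)\ge(m-\epsilon)\sqrt D,\qquad \xi\ge\xi^*-\epsilon,\qquad\zeta\le\zeta^*+\epsilon .$$
To check the cost, pick an interior point $(\xi_1,\zeta_1)$ of $\mathcal D$ close to the maximizer. Take $h=\zeta_1\sqrt D\,t/|t|$ and the least admissible $h_0\ge\xi_1\sqrt D$. This $h_0$ is always $O(\sqrt D)$, and by Eq. (10) it equals $\xi_1\sqrt D$ with probability tending to one. The cost is therefore below $D/a$.

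Let $\hat{\mathbf w}$ be the unit vector of maximum margin. The smallest training field is concave and homogeneous in $\mathbf w$, so $|\hat{\mathbf w}+\mathbf w'|\ge2-O(\epsilon)$. Hence $|\hat{\mathbf w}-\mathbf w'|^2=O(\epsilon)$. The matrix of all centers and axes has norm $O(\sqrt N)$, so the fields of these two vectors differ by $O(\epsilon D)$ in mean square per object. If $\xi^*>R\zeta^*$, then $\hat{\mathbf w}$ errs on only a fraction $O(\epsilon)$ of the balls, and the rule succeeds.

If $\xi^*<R\zeta^*$, success would put almost all fields of $\hat{\mathbf w}$ in the convex set
$$\xi-(r-\epsilon)_+R\zeta\ge m-\epsilon,\qquad\xi\ge R\zeta .$$
For small $\epsilon$ this set misses $\mathcal D$, by compactness and uniqueness of the maximizer. That contradicts (C).

Finally, put $\theta=\arctan rR$. If $\sqrt a\ge\sin\theta$, then $(\xi^*,\zeta^*)=(\cos\theta/\sqrt a,\,1-\sin\theta/\sqrt a)$. Otherwise $\zeta^*=0<\xi^*$. In both cases $\xi^*-R\zeta^*$ has the sign of $a_{\rm mm}-a$. ∎

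With subexponentially many views, the maximum margin rule thus reaches only a fraction $1/(1+R^2)$ of the capacity, the same as with the centers alone. At $R=3$ this is one tenth, although $D$ views contain enough information to reach all of it.

***$L_1$ balls:*** Lemma 1 also constrains how the capacity of any point cloud depends on its size. Write $\alpha(R)=\alpha_K(0,R)$ and
$$F(R)=R^2\alpha(R)\ln[M\alpha(R)].$$

**Theorem 3.** *Consider any sequence of polytopes $K\ni0$ with $M$ vertices, in any dimensions. Take radii $R\le R'$ with $\alpha(R)\to0$ and $M\alpha(R')\to\infty$. Then*
$$(1-o(1))\frac{\ln M}{W(K)^2}\le F(R)\le(1+o(1))F(R').\tag{11}$$
*For the $L_1$ ball, all three quantities tend to $1/2$.*

*Proof.* As a function of $R^2$, $A$ is concave, and almost everywhere its derivative is $u^2$, where $u$ is a minimizer. This $u$ is nonincreasing in $R$. When $u>0$, stationarity and Eq. (4) give $A=n(u)$. Let $\Psi(x)=\int_0^x\Lambda(k)^{-2}dk$. Then
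$$\frac{d\,\Psi(A)}{d(R^2)}=\frac{u^2}{\Lambda(n(u))^2},$$
read as zero when $u=0$. By Lemma 1, $\Psi(A)$ is concave in $R^2$. It tends to zero as $R\to0$, so $R^2/\Psi(A(R))$ is nondecreasing. For $x=o(M)$ we have $\Psi(x)\sim x/\ln(M/x)$. With Lemma 2, this gives $F\sim R^2/\Psi(A)$ at both radii, proving the second inequality.

Markov's inequality and Eq. (6) give
$$E((1+\epsilon)W)\le1+1/\epsilon.\tag{12}$$
So $A(R_0)\le(1+\epsilon)^2R_0^2W^2+1+1/\epsilon$ for every $R_0$. In particular $RW\to\infty$. Choose $R_0\le R$ with $R_0W\to\infty$ and $\ln(R_0W)=o(\ln M)$. Then $R_0^2/\Psi(A(R_0))\ge(1-o(1))\ln M/W^2$, and monotonicity gives the first inequality.

For the $L_1$ ball, $M=2D$ and $Q$ is a cube, so $n(u)=M\Pr(t_1>u)$ and $E(u)=M\langle(t_1-u)_+^2\rangle$. Since $A=o(M)$, the minimizer tends to infinity. Hence $E=o(n)$, $u^2\sim2\ln(M/A)$ and $A\sim R^2u^2$, the familiar asymptotics of [14]. Also $W^2\sim2\ln M$. ∎

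In this range of loads, the mean width estimate $\alpha\approx(RW)^{-2}$ of [2] is therefore too low for every polytope, by a factor of at least $(1-o(1))\ln M/\ln(M\alpha)$. The extremal role of the $L_1$ ball also has a probabilistic form.

**Corollary.** *Let $(X_1,\dots,X_M)$ be any nonzero centered Gaussian vector, and let $W=\langle\max_j|X_j|\rangle$. For fixed $0<\eta<1$ and $M\to\infty$,*
$$\Pr\big(\max_j|X_j|\le\eta W\big)\ge\exp\big(-M^{1-\eta^2+o(1)}\big).$$
*Independent standard variables attain this exponent.*

*Proof.* Write $X_j=s_j\cdot t$ and take $K=\operatorname{conv}(\pm s_j)$. Equations (3) and (12) give some $u\in[(1+\epsilon)W,(1+2\epsilon)W]$ with $n(u)=O_\epsilon(1)$. By Lemma 1, $E((\eta-\epsilon)W)\le k=M^{1-\eta^2+O(\epsilon)}$. Thus $(\eta-\epsilon)WQ+\sqrt{2k}\,B$ has Gaussian measure at least $1/2$.

The dual Sudakov inequality [15] covers $B$ by $\exp O(W^2/v^2)$ translates of $vQ$, for every $v>0$. Our set is therefore covered by $\exp O(k/\epsilon^2)$ translates of $\eta WQ$. By Anderson's inequality, translation cannot increase the Gaussian measure of a symmetric convex set. Let $\epsilon\to0$. The independent case follows from the Gaussian tail estimate. ∎

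***Discussion:*** For high dimensional balls of fixed radius, the number of views needed to realize the capacity of [1] depends on how they are used. A learner that estimates the axes needs about $D$ natural views. A guarantee by enclosure needs a superlinear number of exaggerated ones. The maximum margin rule gains nothing from natural views until there are exponentially many.

These results are sharp only to leading order. For $M$ proportional to $D$ and fixed radius, we have shown that enclosure loses a constant fraction of the capacity, but we have not determined that fraction. Theorem 1 also concerns views fixed in advance in each object's coordinates, so it does not restrict methods that choose views during training [4].
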